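# Clustering on Sliding Windows by Counting Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In FSTTCS 2015, Braverman, Lang, Levin and Monemizadeh [4] showed how to turn any insertion-only $\alpha$-approximation for metric $k$-median into a sliding window algorithm with $2k$ centers and ratio $\alpha(\alpha(1+\epsilon)+1)$. When optimal costs are polynomially bounded in the window size $W$, space and update time grow by a factor of $O(\epsilon^{-1}\log W)$. Their proof extends the smooth histogram technique.

We give a simpler proof, which uses no smoothness and no histogram pruning. The stream is cut greedily into blocks at several cost scales, and the analysis counts the blocks that fit in one window. With the same resources, this argument yields the better ratio $\alpha(1+\epsilon)$.

## 1 Introduction

Clustering summarizes a data set by a few representative points. In the $k$-median problem one chooses $k$ such centers so as to minimize the total distance from the data to their nearest centers. When the data arrive as a stream of insertions, polylogarithmic space suffices for a constant-factor approximation [7].

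In the sliding window model [9], only the last $W$ points count. Babcock, Datar, Motwani and O'Callaghan [1] solved $k$-median approximately in this model with space polynomial in $W$, and asked for polylogarithmic space. The first answer, which allows $2k$ centers, was a general reduction to the insertion-only model [4, Theorem 8]. That reduction is the subject of this paper.

### 1.1 Our Contribution

We prove the theorem of [4] with ratio $\alpha(1+\epsilon)$ in place of $\alpha(\alpha(1+\epsilon)+1)$.

The original proof has three parts. It establishes a bicriteria form of smoothness. It then prunes a list of stream suffixes by comparing their costs, and uses smoothness to carry each comparison from the time of pruning to the time of the query. Finally, it bounds the length of the list by a geometric decay argument.

None of these parts is needed here. Our algorithm keeps queues of fixed length, so its space bound is immediate. Correctness comes from one count. If the instance that answers a query has read expired points of cost $T$, then the window contains $\Omega(1/\epsilon)$ disjoint blocks of cost $\Omega(T)$ each. Hence $T$ is at most an $\epsilon$-fraction of the optimum, and $k$ additional centers absorb the expired points. Nothing beyond the triangle inequality is used.

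### 1.2 Related Work

Smooth histograms are due to Braverman and Ostrovsky [6]. Krauthgamer and Reitblat [13] extended them to almost-smooth functions. Their general reduction has the same three parts as [4], and its ratio is also quadratic in that of the subroutine.

Later algorithms return exactly $k$ centers, in general metrics [5, 3] and with ratio $1+\epsilon$ in Euclidean space [10, 14]. They are stronger in this respect, but they rely on particular sketches or coresets and do not give a reduction for an arbitrary subroutine. Table 1 compares these results.

The work closest to ours is that of Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [3], from which we take the idea of cutting the stream greedily at geometrically spaced cost thresholds. They keep two blocks per threshold and combine them through augmented Meyerson sketches and a composition lemma. A separate argument removes their assumption that the range of costs is known. We never combine summaries, and we need no separate step to find the scale.

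Keeping about $1/\epsilon$ recent positions per scale comes from the waves of Gibbons and Tirthapura [11] and the exponential histograms of [9]. Tying thresholds to a running maximum is also a familiar device, used for example in [2]. Answering with a $2k$-center instance that started before the window is taken from [4]. Lemma 4 is essentially an observation of Guha, Mishra, Motwani and O'Callaghan [12], and we include its proof. Our contribution is the short proof that results from combining these ideas, together with the improved ratio.

| Reference | Metric | Arbitrary subroutine | Ratio | Centers | Space |
|---|---|---|---|---|---|
| [1] | General | No | $2^{O(1/\tau)}$ | $k$ | $O(k\tau^{-4}W^{2\tau}\log^2 W)$ |
| [5] | General | No | $O(1)$ | $k$ | $O(k^3\log^6 W)$ |
| [3] | General | No | $O(1)$ | $k$ | $k\cdot\mathrm{polylog}$ |
| [14] | Euclidean | No | $1+\epsilon$ | $k$ | $k\epsilon^{-4}\cdot\mathrm{polylog}$ |
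| [4] | General | Yes | $\alpha(\alpha(1+\epsilon)+1)$ | $2k$ | $O(g\epsilon^{-1}\log W)$ |
| This paper | General | Yes | $\alpha(1+\epsilon)$ | $2k$ | $O(g\epsilon^{-1}\log W)$ |

Table 1: $k$-median on sliding windows with polynomially bounded costs. The subroutine has ratio $\alpha$ and uses space $g$.

**Outline.** Section 2 fixes the model and proves the one metric inequality that we need. Section 3 gives the algorithm and proves the theorem.

## 2 Preliminaries

### 2.1 The Metric $k$-Median Problem

Let $(X,d)$ be a metric space, and write $d(p,C)=\min_{q\in C}d(p,q)$. Point sets may contain repetitions.

**Definition 1 (Metric $k$-median).** For a finite point set $Q$, let
$$\mathrm{COST}(Q,C)=\sum_{p\in Q}d(p,C),\qquad \mathrm{OPT}(Q,k)=\min_{C\subseteq Q,\ |C|\le k}\mathrm{COST}(Q,C),$$
with $\mathrm{OPT}(\emptyset,k)=0$.

**Definition 2 ($(\alpha,\beta)$-approximation).** A set $C$ is an $(\alpha,\beta)$-approximation for $Q$ if $|C|\le\beta k$ and $\mathrm{COST}(Q,C)\le\alpha\,\mathrm{OPT}(Q,k)$.

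### 2.2 The Sliding Window Model

The stream is $p_1,p_2,\dots$, and $[a,b]$ denotes the points $p_a,\dots,p_b$. Fix $W\ge2$. The window at time $N$ is $\mathcal W=[s,N]$, where $s=\max(1,N-W+1)$. Points before $p_s$ are *expired*. As in [4], the returned centers are stream points and may be expired, and a timestamp or a cost occupies $O(1)$ space.

Let $\rho>0$ be a lower bound on the distance between distinct stream points. Every interval $Q$ satisfies
$$\mathrm{OPT}(Q,k)=0\quad\text{or}\quad\mathrm{OPT}(Q,k)\ge\rho,\tag{1}$$
because a positive optimum forces two distinct points to share a center.

### 2.3 The Insertion-Only Subroutine

**Definition 3 (Subroutine).** An *$\alpha$-approximate subroutine* is an insertion-only algorithm $\mathcal A$ that can be run with $\kappa\in\{k,2k\}$ centers. After reading $Q$, a *$\kappa$-instance* holds at most $\kappa$ points of $Q$ whose cost on $Q$ is at most $\alpha\,\mathrm{OPT}(Q,\kappa)$. A $k$-instance also reports a value $v(Q)$ such that, for a constant $\gamma\ge1$,
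$$\mathrm{OPT}(Q,k)\le v(Q)\le\gamma\,\mathrm{OPT}(Q,k).$$

This asks no more of $\mathcal A$ than [4] does. Algorithm 1 of that paper runs both kinds of instance, and its Line 7 reads the cost of each $k$-instance's centers. That cost is a valid $v$ with $\gamma=\alpha$. Any other constant-factor estimator would serve equally well.

**Lemma 4.** *If $B_1,\dots,B_r$ are disjoint nonempty intervals inside a window $\mathcal W$, then*
$$\sum_{i=1}^r v(B_i)\le2\gamma\,\mathrm{OPT}(\mathcal W,k).$$

*Proof.* Let $C$ be optimal for $\mathcal W$, and fix $i$. Move each $q\in C$ to its nearest point $q'\in B_i$. For $p\in B_i$ we have $d(p,q')\le d(p,q)+d(q,q')\le2d(p,q)$. Thus $v(B_i)\le\gamma\,\mathrm{OPT}(B_i,k)\le2\gamma\,\mathrm{COST}(B_i,C)$. Now sum over $i$. □

## 3 An $(\alpha(1+\epsilon),2)$-Approximation for $k$-Median on Sliding Windows

**Theorem 5.** *Let $\alpha\ge1$ and $c>0$ be constants, let $k\in\mathbb N$, and let $0<\epsilon\le1$. Assume that $\mathrm{OPT}(\mathcal W,k)\le W^c\rho$ for every window $\mathcal W$. Given an $\alpha$-approximate subroutine with space $g$ and update time $h$, Algorithm 1 maintains an $(\alpha(1+\epsilon),2)$-approximation for the current window, with space $O(g\,\epsilon^{-1}\log W)$ and update time $O(h\,\epsilon^{-1}\log W)$.*

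This implies [4, Theorem 8], since $\alpha(1+\epsilon)\le\alpha(\alpha(1+\epsilon)+1)$. The bounds there are written with $\log(W\rho)$, which is $\log W$ once distances are scaled so that $\rho=1$. Our algorithm depends on the constant $c$, but it is not given $\rho$.

**Overview of Algorithm 1.** Let $L$ be the least integer with $2^L>2\gamma W^c$, and let $m=1+\lceil4\gamma/\epsilon\rceil$. Each *level* $j=0,\dots,L$ cuts the stream into consecutive *blocks*. It closes a block when the block has $W$ points or its value exceeds $2^{-j}M$, where $M$ is the largest value seen so far. Every block starts a $2k$-instance, which keeps reading the stream until $m$ further blocks have been opened at that level.

---

**Algorithm 1** $k$-median by blocks

Initially $M=0$ and no block is open.

**Update, on arrival of $p_N$.** For $j=0,\dots,L$:

1. If level $j$ has no open block, open one and start a $k$-instance and a $2k$-instance for it. Keep only the $m$ newest $2k$-instances of level $j$.
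2. Append $p_N$ to the open block $B$, and feed $p_N$ to every instance of level $j$. (The points of $B$ are not stored.)
3. Set $M\leftarrow\max(M,v(B))$.
4. If $v(B)>2^{-j}M$ or $|B|=W$, close $B$ and discard its $k$-instance.

**Output, for the window $[s,N]$.** Take the largest level at which the block containing $p_s$ still has its $2k$-instance. Return the centers of that instance.

---

**Analysis.** The output is always defined. By Line 3, level $0$ closes blocks only at length $W$. So at most one of its blocks starts in $[s+1,N]$, and level $0$ qualifies because $m\ge2$.

Let $j$ be the chosen level, and let $x\le s$ be the start of its block containing $p_s$. The chosen instance has read the window $\mathcal W$ and the expired points $E=[x,s-1]$.

**Lemma 6.** $\mathrm{OPT}(E,k)\le\epsilon\,\mathrm{OPT}(\mathcal W,k)$.

*Proof.* We may assume that $E$ is nonempty. Let $T$ be the threshold $2^{-j}M$ that level $j$ used at time $s-1$. Its open block was then $E$ and was not closed, so
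$$\mathrm{OPT}(E,k)\le v(E)\le T.$$

Suppose that $j<L$. Level $j+1$ does not qualify, so it has opened at least $m$ blocks in $[s+1,N]$. The first $m-1$ of them are closed and have fewer than $W$ points, so they were closed for their value. Since $M$ never decreases, each of these values exceeds $T/2$. Lemma 4 gives
$$(m-1)\,T/2\le2\gamma\,\mathrm{OPT}(\mathcal W,k),$$
and hence $T\le\epsilon\,\mathrm{OPT}(\mathcal W,k)$.

Suppose that $j=L$. An open block always lies inside the window of its time, so Lemma 4 with $r=1$ shows that $M\le2\gamma W^c\rho$ throughout. Hence $T<\rho$, and $\mathrm{OPT}(E,k)=0$ by (1). □

*Proof of Theorem 5.* Let $C$ be the output, so $|C|\le2k$. Optimal centers for $E$ and for $\mathcal W$ together form a solution for $[x,N]$ with at most $2k$ centers. By Lemma 6,
$$
\begin{aligned}
\mathrm{COST}(\mathcal W,C)&\le\mathrm{COST}([x,N],C)\le\alpha\,\mathrm{OPT}([x,N],2k)\\
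&\le\alpha\big(\mathrm{OPT}(E,k)+\mathrm{OPT}(\mathcal W,k)\big)\le\alpha(1+\epsilon)\,\mathrm{OPT}(\mathcal W,k).
\end{aligned}
$$
The algorithm keeps $M$ and at most $(L+1)(m+1)=O(\epsilon^{-1}\log W)$ instances with their start times. Each instance is updated once per arrival. □

**Remark.** The proof of [4, Lemma 7] uses that adding points cannot decrease $\mathrm{OPT}$. This is true when centers may be arbitrary points of $X$, but it can fail when they must be input points, as in Definition 1 here and in [4]. For example, the three leaves of a star with unit edges have $1$-median cost $4$, and adding the hub lowers it to $3$. The proof above does not use monotonicity and holds under either convention.

Finally, we allow randomized subroutines.

**Corollary 7.** *Let the stream have $n$ points and be fixed in advance. Suppose that $\mathcal A$ is randomized, always respects the bounds $g$ and $h$, and on each fixed input of at most $n$ points violates Definition 3 with probability at most $\delta/(2(L+1)n^2)$. Then, with probability at least $1-\delta$, the conclusion of Theorem 5 holds at all times.*

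*Proof.* Give each instance fresh random bits. Its start time is independent of those bits and determines its input. There are at most $2(L+1)n$ instances, and each reads at most $n$ points. By a union bound, with probability at least $1-\delta$ every instance satisfies Definition 3 after every point. The proof of Theorem 5 then applies. □

For example, [4, Corollary 11] uses a subroutine with space $k^2\,\mathrm{polylog}(n/\delta)$, quoted there with ratio $\alpha=5.322$. It is built on Chen's coreset [8], which also supplies $v$. With that subroutine and $\epsilon=0.01$, the $(35,2)$-approximation of [4] becomes a $(5.38,2)$-approximation, still in space $k^2\,\mathrm{polylog}(n/\delta)$.

## References

[1] B. Babcock, M. Datar, R. Motwani, and L. O'Callaghan. Maintaining variance and $k$-medians over data stream windows. In *PODS*, pages 234–243, 2003.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

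[3] M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Sliding window algorithms for $k$-clustering problems. In *NeurIPS*, 2020. arXiv:2006.05850.

[4] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. Clustering on sliding windows in polylogarithmic space. In *FSTTCS*, 2015. Statement numbers refer to the version of July 13, 2015.

[5] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. Clustering problems on sliding windows. In *SODA*, 2016.

[6] V. Braverman and R. Ostrovsky. Effective computations on sliding windows. *SIAM Journal on Computing*, 39(6):2113–2131, 2010.

[7] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, pages 30–39, 2003.

[8] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39(3):923–947, 2009.

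[9] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.

[10] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong. Improved sliding window algorithms for clustering and coverage via bucketing-based sketches. In *SODA*, 2022. arXiv:2110.15533.

[11] P. B. Gibbons and S. Tirthapura. Distributed streams algorithms for sliding windows. In *SPAA*, 2002.

[12] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. In *FOCS*, pages 359–366, 2000.

[13] R. Krauthgamer and D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. arXiv:1904.07957, 2019.

[14] D. P. Woodruff, P. Zhong, and S. Zhou. Near-optimal $k$-clustering in the sliding window model. In *NeurIPS*, 2023. arXiv:2311.00642.
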